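# A Short Proof of the Asymptotic Risk of Bézier Simplex Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bézier simplex can be fitted to noisy data all at once, or inductively along the skeletons of the simplex. Tanaka, Sannai, Kobayashi and Hamada determined the asymptotic risks of both methods, the second by an induction over pairs of skeletons. In this paper, we obtain both risks from one linear equation. The normal equations of either method form a block triangular system with a block diagonal noise covariance, and the law of large numbers finishes the proof. The argument covers every degree and dimension and gives the whole covariance matrix of the control points. We also justify averaging the limit over the sample locations, which for the inductive method calls for a balanced sample. As an application, we give closed formulas up to degree three. They show that, at degree three, the all-at-once fitting is better exactly when the simplex has between three and ten vertices.

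## 1 Introduction

Let $f_1,\dots,f_M:X\to\mathbb R$ be objectives to be minimized simultaneously. The *Pareto set* consists of the points at which no objective can be improved without worsening another, and its image under $(f_1,\dots,f_M)$ is the *Pareto front*. A numerical solver returns finitely many points of these sets, so recovering their shapes is a fitting problem.

For *simplicial* problems, both sets are curved simplices whose faces solve the subproblems with fewer objectives. Kobayashi et al. [1] showed that Bézier simplices approximate them, and introduced the *all-at-once fitting* and the *inductive skeleton fitting*. Later work gave a Bayesian version of the model [2] and used it in expensive optimization [3].

Tanaka et al. [4] found the asymptotic $\ell_2$-risks of the two fittings. They express the risk through a matrix $\Sigma$, evaluate $\Sigma$ by a Laplace transform, and simplify the all-at-once risk by a cofactor expansion. Their longest argument concerns the inductive skeleton fitting [4, Appendix D]. There they substitute the fitting recursion into itself and verify, by induction over pairs of skeletons, an alternating sum over pairs of chains. We know of no other proof of that result. The all-at-once fitting is an instance of random-design least squares. Mourtada [5] controls the expected risk of such estimators under a small-ball hypothesis, by a PAC-Bayesian bound on the smallest eigenvalue of the sample covariance.

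In this paper, we treat all stages of the fitting simultaneously and never unroll the recursion. This has three consequences.

- Both risks follow from one covariance computation, with no induction and no case analysis. The sum over chains in [4] turns out to be the expansion of the inverse of a triangular matrix.
- The derivation in [4] gives convergence in probability, conditionally on the sample locations. We recover this, and add an elementary proof of convergence in expectation for the sampling schemes used in the synthetic experiments of [4].
- The risks that [4] tabulates numerically become explicit rational functions of $M$.

The tools are classical. Stacking the equations of a sequential estimator is Newey's idea [6]; see also [7]. The same triangular structure underlies the geometric decomposition of Lagrange finite elements [8, 9]. We compute $\Sigma$ by Bayes' billiard argument [10]. Our proof of non-singularity condenses the Gram matrix argument of [4] and extends it to the skeletons. No result of these papers is assumed.

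Section 2 fixes the setting. Section 3, with the short Appendices A and B, reproves the risk formulas of [4]. Section 4 evaluates them and Section 5 concludes. Appendices C and D prove the additions.

## 2 Problem definition

For $M\ge1$, let $\Delta^{M-1}=\{t\in\mathbb R^M\mid t_i\ge0,\ \sum_i t_i=1\}$. A non-empty set $I\subseteq\{1,\dots,M\}$ determines the face $\Delta^I$, on which $t_i=0$ for $i\notin I$. The *$m$-skeleton* $\Delta^{(m)}$ is the union of the $\binom M{m+1}$ faces with $|I|=m+1$. We write $U(\cdot)$ for the uniform distribution.

### 2.1 Bézier simplex and its fitting methods

Let $\mathbb N_D^M$ be the set of vectors of $M$ non-negative integers with sum $D$. It has $K=\binom{D+M-1}{D}$ elements. For $d\in\mathbb N_D^M$, put
$$
B_d(t)=\binom Dd t^d=\frac{D!}{d_1!\cdots d_M!}\,t_1^{d_1}\cdots t_M^{d_M},
\qquad \operatorname{supp}d=\{i\mid d_i>0\}.
$$
A *Bézier simplex* of degree $D$ is a map $b(t)=\sum_{d}B_d(t)\,p_d$. Its *control points* $p_d\in\mathbb R^L$ are regarded as row vectors.

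We describe both fittings in terms of *stages*. Each index $d$ belongs to a stage $m(d)$, and each stage $m$ has a sampling distribution $\mu_m$.

| Fitting | Stages | $m(d)$ | $\mu_m$ |
|---|---|---|---|
| all-at-once | $m=0$ | $0$ | $U(\Delta^{M-1})$ |
| inductive skeleton ($D\ge1$) | $0\le m<\min(D,M)$ | $\lvert\operatorname{supp}d\rvert-1$ | $U(\Delta^{(m)})$ |

The stages run in increasing order. Stage $m$ receives $N^{(m)}$ observations $(t_n^{(m)},x_n^{(m)})$. With the earlier control points fixed, it chooses its own to minimize $\sum_n\|x_n^{(m)}-\hat b(t_n^{(m)})\|^2$. Later control points do not enter this sum. Indeed, a point of $\Delta^{(m)}$ has at most $m+1$ non-zero coordinates, so
$$
B_e=0\ \text{ on the support of }\mu_m\qquad\text{whenever }m(e)>m.\tag{1}
$$

### 2.2 The $\ell_2$-risk

The observations are $x_n^{(m)}=b(t_n^{(m)})+\varepsilon_n^{(m)}$, where $b$ is an unknown Bézier simplex of degree $D$. The locations $t_n^{(m)}\sim\mu_m$ and the noises $\varepsilon_n^{(m)}\sim N(0,\sigma^2I_L)$, with $\sigma>0$, are all independent.

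For the inductive skeleton fitting we also allow *balanced sampling*, in which every $m$-dimensional face receives exactly $N^{(m)}/\binom M{m+1}$ independent uniform locations. This is the scheme implemented in [4, Appendix E].

Let $N=\sum_mN^{(m)}$, and let $T$ be the collection of all locations. The conditional risk and the risk are
$$
R_N(T)=\mathbb E\Big[\,\mathbb E_{t\sim U(\Delta^{M-1})}\|b(t)-\hat b(t)\|^2\ \Big|\ T\Big],
\qquad R_N=\mathbb E[R_N(T)].
$$
All limits are taken as $\min_mN^{(m)}\to\infty$, with $D,M,L,\sigma$ fixed.

## 3 Asymptotic risk of Bézier simplex fitting

Let $P$ be the $K\times L$ matrix with rows $P_d=p_d-\hat p_d$, so that $b-\hat b=\sum_dB_dP_d$.

**Theorem 1** ([4, Theorem 1]). *We have $R_N=\sum_{d,e}\Sigma_{de}\,\mathbb E[(PP^\top)_{de}]$, where*
$$
\Sigma_{de}:=\mathbb E_{t\sim U(\Delta^{M-1})}[B_dB_e]
=\frac{(2D)!\,(M-1)!}{(2D+M-1)!}\binom Dd\binom De\binom{2D}{d+e}^{-1}.\tag{2}
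$$
*The same identity holds conditionally on $T$. If $P$ is not square integrable, the right side is read as $\mathbb E\operatorname{tr}(\Sigma PP^\top)$.*

See Appendix A for the proof. To describe $PP^\top$, order the indices by stage and define the $K\times K$ matrix
$$
\Lambda_{de}=\int B_dB_e\,d\mu_{m(d)}.
$$
By (1), $\Lambda$ is block lower triangular. Let $\Gamma_m$ be the $K\times K$ matrix that keeps the $m$-th diagonal block of $\Lambda$ and is zero elsewhere.

**Theorem 2.** *The matrix $\Sigma$ and all diagonal blocks of $\Lambda$ are positive definite. In particular, $\Sigma$ and $\Lambda$ are non-singular.*

This contains [4, Theorem 2] and is proved in Appendix B. We may therefore define
$$
V_m=\Lambda^{-1}\Gamma_m\Lambda^{-\top},\qquad c_m=\operatorname{tr}(\Sigma V_m)>0.
$$
The main theorem treats the two fittings together.

**Theorem 3.**

*(a) For either fitting and either sampling scheme, with probability tending to one the fit is unique and*
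$$
\mathbb E[PP^\top\mid T]=\sigma^2L\sum_m\frac{V_m+o_p(1)}{N^{(m)}},
\qquad
R_N(T)=\sigma^2L\sum_m\frac{c_m+o_p(1)}{N^{(m)}}.
$$

*(b) For the all-at-once fitting, and for the inductive skeleton fitting with balanced sampling, the same formulas hold for $\mathbb E[PP^\top]$ and $R_N$, with $o(1)$ in place of $o_p(1)$.*

We prove (a) now. Part (b) needs only uniform integrability in addition, which Appendix C supplies.

**The equation for the control points.** The normal equations of stage $m$ are
$$
\frac1{N^{(m)}}\sum_nB_d(t_n^{(m)})\big(x_n^{(m)}-\hat b(t_n^{(m)})\big)=0\qquad(m(d)=m).
$$
By (1), later stages do not change $\hat b(t_n^{(m)})$. The final fit therefore satisfies the equations of all stages at once. Let $\hat\Lambda$ and $\hat\Gamma_m$ be defined like $\Lambda$ and $\Gamma_m$, with each $\mu_m$ replaced by the empirical distribution of its locations. Since $x-\hat b=\sum_eB_eP_e+\varepsilon$, the equations read
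$$
\hat\Lambda P=-\Xi,\qquad
\Xi_d:=\frac1{N^{(m)}}\sum_nB_d(t_n^{(m)})\,\varepsilon_n^{(m)}\quad(m=m(d)).\tag{3}
$$

**Passing to the limit.** Distinct noise vectors are uncorrelated, and each has mean squared norm $\sigma^2L$. Hence $\mathbb E[\Xi\Xi^\top\mid T]=\sigma^2L\sum_m\hat\Gamma_m/N^{(m)}$. Whenever $\hat\Lambda$ is invertible, (3) determines the fit and gives
$$
\mathbb E[PP^\top\mid T]=\sigma^2L\sum_m\frac{\hat V_m}{N^{(m)}},
\qquad \hat V_m:=\hat\Lambda^{-1}\hat\Gamma_m\hat\Lambda^{-\top}.\tag{4}
$$
By the law of large numbers, applied face by face if the sampling is balanced, $\hat\Lambda\to\Lambda$ in probability. By Theorem 2 and continuity, $\hat\Lambda$ is invertible with probability tending to one, and $\hat V_m\to V_m$ in probability. Theorem 1 now gives the formula for $R_N(T)$. This proves (a). ∎

The next two subsections translate the theorem into the formulas of [4].

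### 3.1 All-at-once fitting

There is one stage, and $\Lambda=\Gamma_0=\Sigma$. Thus $V_0=\Sigma^{-1}$ and $c_0=\operatorname{tr}I_K=K$, so
$$
N R_N\longrightarrow\sigma^2L\binom{D+M-1}{D}.
$$
The quantity $NR_N(T)$ has the same limit in probability.

### 3.2 Inductive skeleton fitting

Let $m=m(d)$. The function $B_d$ vanishes on every $m$-dimensional face other than $\Delta^{\operatorname{supp}d}$. Applying (2) to that face gives
$$
\Lambda_{de}=\binom M{m+1}^{-1}\frac{(2D)!\,m!}{(2D+m)!}\binom Dd\binom De\binom{2D}{d+e}^{-1}
$$
if $\operatorname{supp}e\subseteq\operatorname{supp}d$, and $\Lambda_{de}=0$ otherwise. This makes $V_m$ and $c_m$ explicit for all $D$ and $M$.

To recover the form stated in [4, Section 3.2], write $\Lambda^{(i)[k]}$ for the $(i,k)$ block of $\Lambda$, $\Lambda^{[k](i)}$ for its transpose, and $\Lambda_{(i)}=(\Lambda^{(i)[i]})^{-1}$. Put $\Gamma=\sum_m\Gamma_m$. The matrix $\Gamma^{-1}(\Lambda-\Gamma)$ is strictly block triangular, so we have the finite geometric series
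$$
\Lambda^{-1}=\sum_{r\ge0}\big(-\Gamma^{-1}(\Lambda-\Gamma)\big)^r\,\Gamma^{-1}.
$$
Inserting it on both sides of $\Gamma_m$ shows that the $(i,j)$ block of $V_m$ is
$$
\sum_{\substack{m=k_0<\dots<k_r=i\\ m=l_0<\dots<l_s=j}}(-1)^{r+s}\,
\Lambda_{(i)}\Lambda^{(i)[k_{r-1}]}\Lambda_{(k_{r-1})}\cdots\Lambda^{(k_1)[m]}\,\Lambda_{(m)}\,\Lambda^{[m](l_1)}\cdots\Lambda_{(l_{s-1})}\Lambda^{[l_{s-1}](j)}\Lambda_{(j)}.
$$
A chain of length zero contributes no factors on its side of $\Lambda_{(m)}$. Multiplying by $\sigma^2L/N^{(m)}$ and summing over $m$ gives the covariance formula of [4], with skeletons indexed by dimension and each chain listed once.

**Remark.** Balanced sampling cannot simply be dropped from Theorem 3(b). Take $D=2$ and $M\ge3$, with locations drawn independently from the $\mu_m$, where $N^{(0)}\ge M$ and $N^{(1)}\ge\binom M2$. With positive probability, every vertex and edge is sampled and a given edge receives exactly one location $(u,1-u)$. The control point of that edge then has conditional mean squared error at least $\sigma^2L/(2u(1-u))^2$. This is not integrable over $u\in[0,1]$, so $R_N=\infty$ because $\Sigma$ is positive definite. For this scheme, the limit in probability in [4] must be read as in part (a).

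### 3.3 All-at-once vs inductive skeleton

From now on, $c_m$ refers to the inductive skeleton fitting. The Cauchy–Schwarz inequality gives
$$
N\sum_m\frac{c_m}{N^{(m)}}\ \ge\ \rho:=\Big(\sum_m\sqrt{c_m}\Big)^2,
$$
with equality exactly when $N^{(m)}$ is proportional to $\sqrt{c_m}$. This is the optimal subsample ratio, an instance of Neyman allocation [11]. The optimized risk is asymptotic to $\sigma^2L\rho/N$, so comparing the two fittings means comparing $\rho$ with $K$.

Write $(a)_k=a(a+1)\cdots(a+k-1)$.

**Proposition 4.** *Let $M\ge2$. For $D=1$, we have $c_0=2M/(M+1)$. For $D=2$,*
$$
c_0=\frac{3M^2(3M^2-15M+28)}{2\,(M)_4},\qquad c_1=\binom M2^2\frac{120}{(M)_4}.
$$
*For $D=3$,*
$$
c_0=\frac{M^2h_0}{2\,(M)_6},\qquad c_1=\binom M2^2\frac{360\,h_1}{(M)_6},\qquad c_2=\binom M3^2\frac{20160}{(M)_6},
$$
*where $h_0=9M^4-114M^3+835M^2-2610M+3320$ and $h_1=3M^2-21M+58$. The term $c_2$ is absent when $M=2$.*

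**Corollary 5.** *Let $M\ge2$. If $D\in\{1,2\}$, then $\rho<K$. If $D=3$, then $\rho>K$ for $3\le M\le10$, and $\rho<K$ for all other $M$.*

Both statements are proved in Appendix D.

## 4 Numerical examples

Table 1 evaluates Proposition 4 at degree three. No simulation is involved.

**Table 1.** Risk constants for $D=3$, rounded. The smaller of $\rho$ and $K$ is in bold.

| $M$ | $c_0$ | $c_1$ | $c_2$ | $\rho$ (inductive skeleton) | $K$ (all-at-once) |
|---|---|---|---|---|---|
| 2 | 0.267 | 2.000 | – | **3.73** | 4 |
| 3 | 0.146 | 3.536 | 1.000 | 10.65 | **10** |
| 4 | 0.165 | 4.714 | 5.333 | 23.88 | **20** |
| 5 | 0.208 | 6.667 | 13.333 | 44.75 | **35** |
| 6 | 0.258 | 9.740 | 24.242 | 73.14 | **56** |
| 7 | 0.312 | 13.841 | 37.121 | 107.57 | **84** |
| 8 | 0.372 | 18.732 | 51.170 | 146.21 | **120** |
| 9 | 0.438 | 24.168 | 65.790 | 187.40 | **165** |
| 10 | 0.509 | 29.940 | 80.559 | 229.86 | **220** |
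| 11 | 0.584 | 35.886 | 95.192 | **272.63** | 286 |

For $D\in\{2,3\}$ and $M\le8$, Proposition 4 reproduces every entry of [4, Table 1], where the factor $\sigma^2L$ is omitted. The conclusion of [4] describes the advantage of the all-at-once fitting at degree three as independent of the dimension. Corollary 5 shows that the order reverses at $M=11$, beyond the range computed there.

## 5 Conclusion

We have derived the asymptotic risks of both Bézier simplex fittings from the single equation $\hat\Lambda P=-\Xi$. The noise enters only through its mean and covariance, so it need not be Gaussian. For $D\ge4$ the constants $c_m$ are explicit traces, but we have not found a scalar closed formula valid for all $D$. The two further problems raised in [4], a misspecified model and unknown locations, are not addressed here.

## A Proof of Theorem 1

Expanding $\|\sum_dB_dP_d\|^2=\sum_{d,e}B_dB_e\,(PP^\top)_{de}$ and taking expectations gives the expression for the risk. It remains to evaluate $\Sigma$.

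Let $q\in\mathbb N_Q^M$. Drop $M-1$ red points and $Q$ white points independently and uniformly on $[0,1]$. The sorted red points are uniform on $\{0\le u_1\le\dots\le u_{M-1}\le1\}$, so the lengths $t=(t_1,\dots,t_M)$ of the intervals they cut out are uniform on $\Delta^{M-1}$. Given $t$, the probability that the $i$-th interval contains $q_i$ white points for every $i$ is $B_q(t)$. This event prescribes one left-to-right pattern of colours, and all patterns are equally likely. Therefore
$$
\mathbb E[B_q(t)]=\binom{Q+M-1}{Q}^{-1}.\tag{5}
$$
Since $B_dB_e=\binom Dd\binom De\binom{2D}{d+e}^{-1}B_{d+e}$, the case $Q=2D$ gives (2). ∎

## B Proof of Theorem 2

The quadratic form of the $m$-th diagonal block sends $a$ to $\int f^2d\mu_m$, where $f=\sum_{m(d)=m}a_dB_d$. Suppose this integral is zero. Then $f$ vanishes on each face $\Delta^I$ in the support of $\mu_m$, and by homogeneity on the positive orthant of $\mathbb R^I$. Hence $a_d=0$ whenever $\operatorname{supp}d\subseteq I$. Every index of stage $m$ is covered by such a face, so $a=0$.

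The matrix $\Sigma$ is the single block of the all-at-once fitting. Finally, $\Lambda$ is block triangular with invertible diagonal blocks. ∎

## C Proof of Theorem 3(b)

We combine two standard devices: a polynomial has a small negative moment, and averaging independent copies improves negative moments.

**Lemma C.1.** *Let $z(t)$ be a column vector of $k$ polynomials that are linearly independent on a simplex. Let $t_1,\dots,t_n$ be independent uniform points of that simplex, and put $G_n=\frac1n\sum_iz(t_i)z(t_i)^\top$. Then $\mathbb E[(\det G_n)^{-4}]$ is bounded for all sufficiently large $n$.*

*Proof.* We first show that $|F|^{-\alpha}$ is integrable on the unit cube for every non-zero polynomial $F$ of degree at most $s$, where $s\ge1$ and $\alpha=1/(2s)$. Let $x$ be the last variable, $y$ the others, and $a(y)$ the leading coefficient of $F$ in $x$. For almost every $y$, we can factor $F=a(y)\prod_j(x-\zeta_j)$ with at most $s$ complex roots. Comparing each factor with the one for the nearest root gives
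$$
|F|^{-\alpha}\le|a(y)|^{-\alpha}\Big(1+\sum_j|x-\operatorname{Re}\zeta_j|^{-1/2}\Big).
$$
The integral over $x\in[0,1]$ is at most $(1+3s)|a(y)|^{-\alpha}$. The claim follows by induction on the number of variables.

Now form $r=\lfloor n/k\rfloor\ge1$ disjoint groups of $k$ sample points. Let $Z_j$ be the square matrix whose columns are the vectors $z(t_i)$ of group $j$, and put $F_j=\det Z_j$. The values of $z$ span $\mathbb R^k$, so $F_j$ is a non-zero polynomial in the affine coordinates of these points. These coordinates can be chosen to have a bounded density on a unit cube. Thus the $F_j$ are independent and identically distributed, with $\mathbb E|F_1|^{-\alpha}<\infty$ for some $\alpha>0$.

Since $n\le2kr$, we have $G_n\succeq\frac1{2k}\cdot\frac1r\sum_jZ_jZ_j^\top$. Concavity of $\log\det$ gives $\det G_n\ge(2k)^{-k}\prod_j|F_j|^{2/r}$. For $r\ge8/\alpha$, independence and Jensen's inequality yield
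$$
\mathbb E[(\det G_n)^{-4}]\le(2k)^{4k}\big(\mathbb E|F_1|^{-8/r}\big)^r\le(2k)^{4k}\big(\mathbb E|F_1|^{-\alpha}\big)^{8/\alpha}.\qquad∎
$$

*Proof of Theorem 3(b).* For the all-at-once fitting, $\hat\Lambda$ is a matrix $G_n$. For the balanced inductive skeleton fitting, each $B_d$ of stage $m$ vanishes on all $m$-dimensional faces but one. The $m$-th diagonal block of $\hat\Lambda$ is therefore a direct sum of matrices $\binom M{m+1}^{-1}G_n$, one for each face. The linear independence required by the lemma holds by Theorem 2.

In both cases, $\det\hat\Lambda$ is a fixed constant times a product of independent determinants covered by Lemma C.1. So $\mathbb E[(\det\hat\Lambda)^{-4}]$ is eventually bounded, and (4) then holds almost surely.

All entries of $\hat\Lambda$ lie in $[0,1]$, so Cramer's rule gives $\|\hat V_m\|\le C(\det\hat\Lambda)^{-2}$, with $C$ depending only on $K$. Thus $\hat V_m$ is bounded in $L^2$. It converges to $V_m$ in probability, and hence in $L^1$. Taking expectations in (4) and applying Theorem 1 completes the proof. ∎

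## D Closed formulas and comparison

### D.1 Proof of Proposition 4

Let $\psi$ be a combination of the $B_d$ of stage $m$. By Theorem 2 and triangularity, there is a unique way to add terms of later stages so that the result $\tilde\psi$ satisfies
$$
\int B_e\,\tilde\psi\,d\mu_{m(e)}=0\qquad\text{whenever }m(e)>m.\tag{6}
$$
Fix $I=\{1,\dots,m+1\}$. Let $(\psi_j)$ be a basis of $\operatorname{span}\{B_d\mid\operatorname{supp}d=I\}$ that is orthogonal for $U(\Delta^I)$. We claim that
$$
c_m=\binom M{m+1}^2\sum_j\frac{\mathbb E_{U(\Delta^{M-1})}[\tilde\psi_j^2]}{\mathbb E_{U(\Delta^I)}[\psi_j^2]}.\tag{7}
$$

Copy the $\psi_j$ to all $m$-dimensional faces by permuting variables, and normalize them in $L^2(\mu_m)$. This gives an orthonormal basis for stage $m$. By Parseval's identity, its coefficient vectors $a\in\mathbb R^K$ satisfy $\Gamma_m=\sum_a(\Gamma_ma)(\Gamma_ma)^\top$. By (1) and (6), the coefficient vectors $\tilde a$ of the extensions satisfy $\Lambda\tilde a=\Gamma_ma$. Hence $V_m=\sum_a\tilde a\tilde a^\top$ and $c_m=\sum_a\tilde a^\top\Sigma\tilde a$. This is (7): one factor $\binom M{m+1}$ counts the faces, and the other comes from the normalization.

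To evaluate (7), define a linear functional by $\langle t^q\rangle=q_1!\cdots q_M!$. By (5), a form $f$ of degree $Q$ in $k$ variables has mean $\langle f\rangle/(k)_Q$ on $\Delta^{k-1}$. Multiplying $f$ by the $j$-th power of the sum of these variables leaves the mean unchanged, so it multiplies $\langle f\rangle$ by $(k+Q)_j$. Put
$$
x,y,z=t_1,t_2,t_3,\qquad u=\sum_{i\ge2}t_i,\qquad v=\sum_{i\ge3}t_i,\qquad w=\sum_{2\le i<j}t_it_j,\qquad n=M-1.
$$
The data for (7) are the following.

| $D$ | $m$ | $\psi$ | $\tilde\psi$ | $\mathbb E_{U(\Delta^I)}[\psi^2]$ | $\langle\tilde\psi^2\rangle$ |
|---|---|---|---|---|---|
| 1 | 0 | $x$ | $x$ | $1$ | $2$ |
| 2 | 0 | $x^2$ | $x^2-\frac32xu$ | $1$ | $24-18n+\frac92(n)_2$ |
| 2 | 1 | $xy$ | $xy$ | $1/30$ | $4$ |
| 3 | 0 | $x^3$ | $x^3-4x^2u+2xu^2-xw$ | $1$ | $h_0/2$ |
| 3 | 1 | $xy(x+y)$ | $xy(x+y-3v)$ | $1/30$ | $168-144(n-1)+36(n-1)_2$ |
| 3 | 1 | $xy(x-y)$ | $xy(x-y)$ | $1/210$ | $24$ |
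| 3 | 2 | $xyz$ | $xyz$ | $1/2520$ | $8$ |

The two cubic edge functions are orthogonal by the symmetry $x\leftrightarrow y$. Each $\tilde\psi$ vanishes on the faces that do not contain $\Delta^I$ and is symmetric in the variables outside $I$. So (6) reduces to these evaluations of $\langle\cdot\rangle$ on one edge or one triangle:

- For $\psi=x^2$, testing $\tilde\psi$ against $xy$ gives $6-6=0$.
- For $\psi=x^3$, testing against $x^2y$, $xy^2$ and $xyz$ gives $120-192+72=0$, $48-144+96=0$ and $24-96+80-8=0$.
- For $\psi=xy(x\pm y)$, testing against $xyz$ gives $12+12-24=0$ and $12-12=0$.

The last column follows by expanding the squares. For the cubic vertex function, put $g=x^3-4x^2u+2xu^2$. Then
$$
\begin{aligned}
\langle g^2\rangle&=720-960n+480(n)_2-96(n)_3+8(n)_4,\\
\langle gxw\rangle&=2n^2(n-1)^2,\qquad
\langle x^2w^2\rangle=\binom n2(n^2+3n-2),
\end{aligned}
$$
which gives $\langle(g-xw)^2\rangle=h_0/2$. Substituting $\mathbb E_{U(\Delta^{M-1})}[\tilde\psi^2]=\langle\tilde\psi^2\rangle/(M)_{2D}$ into (7) proves the proposition. ∎

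### D.2 Proof of Corollary 5

For $D=1$, we have $\rho=2M/(M+1)<M=K$.

For $D=2$ and $M=2$, we have $\rho=\frac32+\sqrt2<3=K$. For $M=k+3\ge3$, Cauchy–Schwarz gives $\rho\le3c_0+\frac32c_1$, and
$$
K-3c_0-\tfrac32c_1=\frac{M^2(M-2)(k^3+18k^2-k+30)}{2\,(M)_4}>0.
$$

For $D=3$, Table 1 settles $M\le11$. It suffices to show that each $c_m/K$ decreases for real $M\ge11$. Up to positive constants, these ratios have denominator $(M)_6(M)_3$ and numerators $M^2h_0$, $\binom M2^2h_1$ and $\binom M3^2$.

We compare the values of $Mf'(M)/f(M)$ for $M\ge11$. For the denominator, this is a sum of nine non-decreasing terms $M/(M+i)$, and it exceeds $7.7$ already at $M=11$. For the three numerators it is at most $2+5$, $4.2+3$ and $6.7$ respectively, because
$$
\begin{aligned}
5h_0-Mh_0'&=M^2(3M-38)^2+M(1061M-10440)+16600>0,\\
3h_1-Mh_1'&=3(M-7)^2+27>0.
\end{aligned}
$$
Hence every $c_m/K$ decreases on this range, and so does $\rho/K$. ∎
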